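# On Generic Separation by Sparse Equivariant MPNNs: A Short Proof and the Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing networks for molecules usually run on sparse graphs whose nodes carry positions in $\mathbb R^d$. Sverdlov and Dym proved that a maximally expressive equivariant network with at least $d+1$ layers identifies a generic geometric graph exactly when the graph is connected. Their proof converts the network's features into distances and then invokes a theorem on the global rigidity of graph powers.

This paper gives a short, self-contained proof that needs no rigidity theory. Equal outputs supply one rigid motion around each node, and an induction that removes two leaves from a tree turns these into a single motion of the whole graph. The same proof works with $\lceil (d+1)/2\rceil$ layers, and we show that this number is optimal. In three dimensions, two layers replace four.

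## 1 Introduction

A geometric graph records which nodes are adjacent and where each node lies in $\mathbb R^d$. Neural networks for such data are designed to ignore relabelings and rigid motions, and their expressive power is measured by whether they lose anything else.

Message passing on distances can confuse two point clouds even when all pairs of nodes communicate (Pozdnyakov & Ceriotti, 2022), although in that setting it succeeds on generic inputs (Hordan et al., 2023; Li et al., 2024). On sparse graphs, equivariant features are stronger than invariant ones (Joshi et al., 2023). The main theorem of Sverdlov & Dym (2025, Theorem 4.1) says how strong: for generic positions, a maximally expressive equivariant network of depth at least $d+1$ determines its input if and only if the graph is connected.

Their proof extracts from the features the distance between every two nodes at most $d+1$ hops apart. The passage from these local distances to the global shape is delegated to the theorem that the $(d+1)$-st power of a connected graph is generically globally rigid (Cheung & Whiteley, 2005; Jordán & Tanigawa, 2022). This suggests our first question.

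**Question 1.** Can the connectivity criterion be proved directly, without reconstructing a point cloud from distances?

Theorem 3.1 shows that it can. Equivariant features yield rigid motions, and motions are easy to glue, since two of them coincide once they agree on $d+1$ affinely independent points. We obtain local motions by a condensed form of Sverdlov and Dym's argument and glue them in one paragraph.

Keeping the motions also preserves information. A motion around a node controls the relative position of points on opposite sides of that node, which distances from the node do not. So fewer layers should be enough.

**Question 2.** What is the smallest depth at which the criterion holds?

The answer is $\lceil (d+1)/2\rceil$. The upper bound is part of Theorem 3.1, and the lower bound is Proposition 4.1.

**Contributions.** This paper provides:

- A proof of the connectivity criterion at full strength, using only elementary facts about trees and affine maps.
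- The optimal depth, with genericity weakened to two explicit conditions.

**Appendix.** Appendix A discusses earlier work and the origin of each ingredient. Appendix B contains the complete proofs.

## 2 Setup: Geometric Graphs and Equivariant Networks

We use the model of Sverdlov & Dym (2025).

**Geometric graphs.** A geometric graph is a pair $\mathcal G=(A,X)$, where $A$ is a simple undirected graph on the nodes $1,\dots,n$ and $X=(x_1,\dots,x_n)$ lists points of $\mathbb R^d$. We write $\mathcal N_i$ for the neighbors of $i$, and $B_t(i)$ for the *ball* of nodes at most $t$ hops from $i$. The length of an edge $\{i,j\}$ is $\|x_i-x_j\|$. A *subtree* is any subgraph of $A$ that is a tree.

A rigid motion is a map $gx=Qx+b$ with $Q\in O(d)$ and $b\in\mathbb R^d$. Two geometric graphs are *geometrically isomorphic* if a relabeling and a rigid motion carry one to the other. Given two lists of positions $X,\hat X$, we say that $g$ *aligns* a set $S$ of nodes if $gx_i=\hat x_i$ for all $i\in S$.

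**Generic separation.** The list $X$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. We need only two consequences:

- **(G1)** Different edges have different lengths.
- **(G2)** Any $d+1$ of the points $x_1,\dots,x_n$ are affinely independent.

Both hold for generic $X$. A violation of either would make a nonzero integer polynomial vanish at $X$, namely a difference of squared lengths or a determinant.

**Definition 2.1.** An invariant function $F$ *identifies* $\mathcal G$ if every geometric graph $\hat{\mathcal G}$ in $\mathbb R^d$ with $F(\hat{\mathcal G})=F(\mathcal G)$ is geometrically isomorphic to $\mathcal G$.

Nothing is assumed about the size, the edges or the genericity of $\hat{\mathcal G}$.

**E-GGNN.** An *equivariant geometric graph neural network* of depth $T$ starts from $v_i^{(0)}=0$ and computes

$$v_i^{(t+1)}=f_{(t)}\big(\{\!\!\{(v_j^{(t)},\,x_i-x_j): j\in\mathcal N_i\}\!\!\}\big),\qquad 0\le t<T, \tag{1}$$

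$$s_i=f_{\rm inv}(v_i^{(T)}),\qquad F(\mathcal G)=\mathrm{ReadOut}\{\!\!\{s_1,\dots,s_n\}\!\!\}. \tag{2}$$

Double braces denote multisets. The group $O(d)$ acts on the features of each layer and fixes the initial feature. Each $f_{(t)}$ is $O(d)$-equivariant and $f_{\rm inv}$ is $O(d)$-invariant, so $F$ agrees on geometrically isomorphic graphs.

**Maximally expressive E-GGNN.** The network is *maximally expressive* if every $f_{(t)}$ and $\mathrm{ReadOut}$ are injective on multisets, and $f_{\rm inv}$ takes different values on different $O(d)$-orbits.

## 3 Expressive power of E-GGNN

We state the criterion with the weaker hypotheses that our proof allows.

**Theorem 3.1 (connectivity criterion).** *Fix $d\ge1$, an E-GGNN $F$ of depth $T$, and a geometric graph $\mathcal G=(A,X)$ in $\mathbb R^d$.*

*(a) If $A$ is disconnected, then $F$ does not identify $\mathcal G$.*

*(b) If $A$ is connected, $\mathcal G$ satisfies (G1) and (G2), $F$ is maximally expressive, and $T\ge (d+1)/2$, then $F$ identifies $\mathcal G$.*

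*Proof idea.* For (a), move one component far away. For (b), suppose $F(\mathcal G)=F(\hat{\mathcal G})$. Injectivity and (G1) show that the two graphs have the same edges and that each ball $B_T(i)$ is aligned by some rigid motion. Then every subtree is aligned by some motion. A small subtree lies in a ball. In a larger one, removing either of two leaves gives a motion by induction, and the two motions are equal because they agree on $d+1$ points. The full proof is in Appendix B.1. ∎

Taking $X$ generic, and $T\ge d+1$ in (b), gives both halves of Theorem 4.1 of Sverdlov & Dym (2025).

## 4 Optimal depth of E-GGNN

Below the depth in Theorem 3.1, the criterion already fails on paths.

**Proposition 4.1 (depth lower bound).** *Let $A$ be the path on $n\ge d+2$ nodes and let $X$ be generic. No E-GGNN of depth $T<(d+1)/2$ identifies $(A,X)$.*

*Proof idea.* Reflect the first point in the hyperplane through the next $d$ points. No ball of radius $T$ contains both the first node and a node beyond these $d$, so each ball changes only by a rigid motion. See Appendix B.2. ∎

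The smaller depth carries over to the EGenNet architecture. Theorem 5.1 of Sverdlov & Dym (2025) states the following for all $d,N,T$. With depth $T$, $2Nd+1$ channels and Lebesgue almost any parameters, EGenNet separates the same pairs of generic graphs on at most $N$ nodes as a maximally expressive E-GGNN of depth $T$. We use this result only here, where together with Theorem 3.1 it gives:

**Corollary 4.2.** *For almost every choice of parameters, EGenNet with depth $\lceil(d+1)/2\rceil$ and $2Nd+1$ channels separates any two generic connected geometric graphs in $\mathbb R^d$ that have at most $N$ nodes and are not geometrically isomorphic.*

## 5 Limitation and Future Work

We have given a direct proof of the connectivity criterion and found the exact depth it requires. We have not reproved Sverdlov and Dym's companion theorems on invariant networks and on EGenNet. Our argument also concerns exact equality of outputs. A quantitative version would have to control how errors grow under repeated gluing, particularly when the shared points lie close to a hyperplane.

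## Appendix A: Related Work

**Completeness of equivariant models.** Joshi et al. (2023) relate $t$ layers of equivariant message passing to the geometry of $t$-hop neighborhoods, and obtain depth lower bounds from non-generic chains. Wang & Zhang (2022) recover the geometry using local frames, with depth equal to the diameter of the graph. Dym et al. (2026) prove completeness in $\mathbb R^3$ without genericity, for a network in which all pairs of nodes communicate. The paper of Sverdlov & Dym (2025) also forms a chapter of Sverdlov (2026). We know of no other proof of the connectivity criterion, and of no earlier determination of its optimal depth.

**Gluing and rigidity.** Gluing configurations along $d+1$ affinely independent points is a standard device in patch registration (Chaudhury et al., 2015). The closest statement to Step 2 of our proof is Lemma 3.1 of Gortler et al. (2013), which glues affine maps given on *all* sets of $d+2$ points. Step 2 needs motions only on connected sets. Anderson et al. (2009) treat powers of connected graphs in dimensions two and three by trilateration. The reflection in Proposition 4.1 is the classical obstruction to global rigidity of Hendrickson (1992).

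Step 2 also yields the graph-power theorem of Cheung & Whiteley (2005) and Jordán & Tanigawa (2022). If distances are preserved up to $d+1$ hops, then all distances within a subtree on at most $d+2$ nodes are preserved, which supplies the base case of the induction. We claim no priority for Step 2 as a fact of rigidity theory.

**Comparison with Sverdlov & Dym (2025).** The construction in part (a) is theirs. So are the two ideas in Step 1: recognizing edges by their lengths, and carrying one orthogonal map down through the layers. We shorten that step by letting a rigid motion act on a position and its feature together, so that no displacement vectors have to be summed along paths.

The proofs part ways after Step 1. Theirs passes to distances from the center of each ball and cites the graph-power theorem. Even the elementary trilateration proof of that theorem needs three further ingredients:

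1. An ordering of the nodes that starts with a clique of the power graph and gives every later node $d+1$ earlier nodes within $d+1$ hops.
2. The congruence of point sets with equal pairwise distances.
3. The uniqueness of a point with given distances to $d+1$ affinely independent points.

Step 2 replaces the passage to distances, the power graph and all three ingredients by a single induction, which also halves the depth.

## Appendix B: Proofs

Hats mark objects belonging to $\hat{\mathcal G}=(\hat A,\hat X)$. Put $z_i^{(t)}=(x_i,v_i^{(t)})$, and let a rigid motion $gx=Qx+b$ act on such pairs by $g(x,v)=(gx,Qv)$.

### B.1 Proof of the connectivity criterion

**Theorem 3.1 (restated).** *Fix $d\ge1$, an E-GGNN $F$ of depth $T$, and a geometric graph $\mathcal G=(A,X)$ in $\mathbb R^d$. (a) If $A$ is disconnected, then $F$ does not identify $\mathcal G$. (b) If $A$ is connected, $\mathcal G$ satisfies (G1) and (G2), $F$ is maximally expressive, and $T\ge (d+1)/2$, then $F$ identifies $\mathcal G$.*

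*Proof.* (a) Translate one component far enough to increase the diameter of the point cloud. The result is not geometrically isomorphic to $\mathcal G$. No vector $x_i-x_j$ along an edge has changed, so neither has the output.

(b) Let $F(\hat{\mathcal G})=F(\mathcal G)$.

**Step 1: after relabeling, $\hat A=A$ and every ball $B_T(i)$ is aligned by a rigid motion.**

Since $\mathrm{ReadOut}$ is injective, the graphs have equally many nodes, and we may relabel $\hat{\mathcal G}$ so that $\hat s_i=s_i$ for all $i$. Since $f_{\rm inv}$ separates orbits, each node $i$ has a rigid motion $g_i$ with $g_iz_i^{(T)}=\hat z_i^{(T)}$.

For every rigid motion $g$, node $i$ and layer $t<T$,

$$gz_i^{(t+1)}=\hat z_i^{(t+1)}\quad\Longrightarrow\quad\{\!\!\{gz_j^{(t)}:j\in\mathcal N_i\}\!\!\}=\{\!\!\{\hat z_k^{(t)}:k\in\hat{\mathcal N}_i\}\!\!\}. \tag{3}$$

Indeed, by equivariance $Qv_i^{(t+1)}$ is the value of $f_{(t)}$ at $\{\!\!\{(Qv_j^{(t)},\,gx_i-gx_j):j\in\mathcal N_i\}\!\!\}$. By injectivity this multiset equals $\{\!\!\{(\hat v_k^{(t)},\,\hat x_i-\hat x_k):k\in\hat{\mathcal N}_i\}\!\!\}$, and we may cancel $gx_i=\hat x_i$.

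Taking $g=g_i$ and $t=T-1$ in (3) shows that every node meets the same edge lengths in both graphs. Now suppose that $j$ is paired with $k$ in any instance of (3). The edge $\{i,k\}$ of $\hat{\mathcal G}$ has length $\|x_i-x_j\|$, so $k$ also meets an edge of this length in $\mathcal G$. By (G1) that edge is $\{i,j\}$, and $k\ne i$, so $k=j$. Hence $\hat A=A$, and (3) becomes

$$gz_i^{(t+1)}=\hat z_i^{(t+1)}\quad\Longrightarrow\quad gz_j^{(t)}=\hat z_j^{(t)}\ \text{ for all } j\in\mathcal N_i .$$

Applying this along paths of at most $T$ edges starting at $i$ shows that $g_i$ aligns $B_T(i)$.

**Step 2: every subtree $S$ of $A$ is aligned by a rigid motion.**

We use induction on the number $m$ of nodes of $S$. If $m\le d+2$, a longest path in $S$ has at most $d+1\le 2T$ edges. Then $S$ lies in $B_T(c)$ for a middle node $c$ of that path,¹ and Step 1 applies.

If $m\ge d+3$, choose two leaves $p\neq q$ of $S$. By induction, some $g$ aligns $S-p$ and some $h$ aligns $S-q$. These affine maps agree at the positions of the other $m-2\ge d+1$ nodes, so $g=h$ by (G2). Thus $g$ aligns $S$.

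Taking $S$ to be a spanning tree gives one rigid motion that carries $X$ to $\hat X$. Since $\hat A=A$, the two graphs are geometrically isomorphic. ∎

¹ If the longest path has $L$ edges, each of its two parts at $c$ has at least $\lfloor L/2\rfloor$ edges. Any path in $S$ ending at $c$ can be continued along one of these parts, so it has at most $\lceil L/2\rceil\le T$ edges. At the original depth $T\ge d+1$, any node of $S$ can serve as $c$.

### B.2 Proof of the depth lower bound

**Proposition 4.1 (restated).** *Let $A$ be the path on $n\ge d+2$ nodes and let $X$ be generic. No E-GGNN of depth $T<(d+1)/2$ identifies $(A,X)$.*

*Proof.* For any E-GGNN and any two lists of positions on the same graph,

$$g\text{ aligns }B_t(i)\quad\Longrightarrow\quad gz_i^{(t)}=\hat z_i^{(t)}\qquad(0\le t\le T). \tag{4}$$

This is clear for $t=0$. The inductive step follows from equivariance in (1), because $B_t(j)\subseteq B_{t+1}(i)$ for $j\in\mathcal N_i$.

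Number the nodes along the path. Let $H$ be the hyperplane through $x_2,\dots,x_{d+1}$, and let $\rho$ be the reflection in $H$. Set $\hat x_1=\rho x_1$ and $\hat x_j=x_j$ for $j\ge2$. A ball $B_T(i)$ that omits node $1$ is aligned by the identity. A ball that contains node $1$ contains only nodes $j\le 2T+1\le d+1$, so it is aligned by $\rho$. By (4), $\hat s_i=s_i$ for all $i$, and the two outputs agree.

It remains to check that $(A,X)$ and $(A,\hat X)$ are not geometrically isomorphic. An isomorphism must fix every node or reverse the path. Since $x_2\in H$, every edge has the same length in both graphs. The first and last edges have different lengths by (G1), which excludes the reversal. By (G2), neither $x_1$ nor $x_{d+2}$ lies in $H$. So $H$ is the perpendicular bisector of $x_1$ and $\hat x_1$, and $\|\hat x_1-\hat x_{d+2}\|\neq\|x_1-x_{d+2}\|$. This excludes fixing every node. ∎
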